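# A Short Proof of the Approximation Theorem for Fractional Order Conflict-Controlled Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a conflict-controlled system with the Caputo derivative of an order $\alpha\in(0,1)$ on a finite time interval, with compact control sets and bounded initial values. Its right-hand side is continuous, locally Lipschitz and of at most linear growth in the state, and satisfies the saddle point condition. Gomoyunov proved that a mutual aiming procedure keeps such a system close to its Grünwald–Letnikov approximation. We give a short elementary proof of this theorem under the same assumptions. The approximation is written as a convolution with a step kernel, and the deviation is estimated at a single point, where its exponentially weighted norm is largest. No fractional derivative of a Lyapunov function is needed. The proof also yields an explicit error bound.

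**Keywords:** Caputo derivative, Grünwald–Letnikov difference, mutual aiming, maximum principle, error estimate.

## 1 Introduction

This paper concerns control under disturbances of systems with the Caputo derivative of an order $\alpha\in(0,1)$. For background on fractional calculus, see [1, 2]. In [3], Gomoyunov used the Grünwald–Letnikov (G.-L.) differences to approximate such a system by a first order system with delays. His main result [3, Theorem 3] states that, under conditions (g.1)–(g.4) of Sect. 5, a mutual aiming procedure in the spirit of [4, 5] makes the approximation error uniformly small, whatever the disturbance. This procedure was later the key step in proving that a fractional order differential game has a value [6].

The proof in [3] rests on two substantial results. The first is the integrability of the kernel that links G.-L. differences to fractional derivatives ([7], [1, Lemma 20.1]). The second is the inequality $D^\alpha\|s\|^2\le 2\langle s,D^\alpha s\rangle$ for fractional integrals $s$ of bounded measurable functions. It is obtained in [8, Corollary 3.2] through Lipschitz approximation, weak compactness and passage to convex combinations. The versions of this inequality in [9] and [10] require, respectively, absolute continuity of $s$ and continuity of its Caputo derivative, so they do not apply directly to discontinuous controls.

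We use neither result, nor the fractional Bellman–Gronwall lemma. In the first part of the paper, we observe that the approximation simply replaces the kernel $t^{\alpha-1}/\Gamma(\alpha)$ by a step function $K_h$. A telescoping sum bounds the distance between the two kernels (Lemma 1). For equations without controls, under conditions (f.1)–(f.3) of Sect. 3, this already gives [3, Theorem 2] with the sharp rate $h^\alpha$ (Theorem 1).

In the second part, we prove [3, Theorem 3] together with an error bound (Theorem 2). In [3], the deviation is measured with the original kernel. We measure it with $K_h$ instead. It then satisfies an exact difference equation at every point, and it suffices to look at this equation at one maximum point (Lemma 2).

The individual tools are known. The estimate for one step of the extremal shift rule is due to Krasovskii and Subbotin [4], and exponentially weighted norms are due to Bielecki [11]. Treating G.-L. weights by generating functions is standard [12], as is comparing them with a power by Gautschi's inequality [13] (see, e.g., [14, Sect. 5.1]). Lemma 2 is a weighted vector analog, for differences, of the extremum principle for the Caputo derivative [15]. Its closest relative known to us is the discrete Lyapunov inequality of Wang, Xiao and Zou [16, Lemma 6], which uses the same signs of the weights. Regularizing a kernel before estimating is also familiar from evolution equations [17]. Our contribution is the reduction of the theorem of [3] to these elementary facts.

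Sect. 2 contains the two lemmas. Sect. 3 treats equations without controls, and Sect. 4 gives an example. The conflict-controlled system is described in Sect. 5, and the main theorem is proved in Sect. 6. Sect. 7 concludes.

## 2 Preliminaries

### 2.1 Notations

We fix $\alpha\in(0,1)$, $T>0$, $R_0>0$ and $n\in\mathbb N$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ stand for the Euclidean scalar product and norm, and $B(r)=\{x\in\mathbb R^n:\|x\|\le r\}$. We write $L^\infty$, $C$ and $\operatorname{Lip}^0$ for the classes of functions $[0,T]\to\mathbb R^n$ that are, respectively, measurable and essentially bounded, continuous, and Lipschitz continuous with the value $0$ at $t=0$. Along with $\|\cdot\|_\infty$, we use the equivalent norms
$$\|w\|_\mu=\operatorname*{ess\,sup}_{t\in[0,T]}e^{-\mu t}\|w(t)\|,\qquad \mu>0 .$$

*All functions of time are extended by zero to $t<0$.* For a locally integrable scalar function $\kappa$ and $w\in L^\infty$, we put
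$$(\kappa*w)(t)=\int_0^T\kappa(t-\tau)w(\tau)\,d\tau,\qquad t\le T .$$
Only $\tau\le t$ contribute to this integral.

### 2.2 Fractional Order Integral and Derivative

**Definition 1.** A kernel $\kappa$ is *admissible* if it is non-increasing on $(0,\infty)$ and $0\le\kappa(t)\le2t^{\alpha-1}$ for $t>0$.

**Proposition 1.** *If $\kappa$ is admissible, $w\in L^\infty$ and $\mu>0$, then*
$$\|\kappa*w\|_\mu\le2\Gamma(\alpha)\mu^{-\alpha}\|w\|_\mu,\tag{1}$$
$$\|(\kappa*w)(t)-(\kappa*w)(\tau)\|\le\frac4\alpha\|w\|_\infty|t-\tau|^\alpha,\qquad t,\tau\in[0,T].\tag{2}$$

*Proof.* Inequality (1) follows from $\int_0^\infty t^{\alpha-1}e^{-\mu t}dt=\Gamma(\alpha)\mu^{-\alpha}$. For $\tau<t$, monotonicity of $\kappa$ gives
$$\int_0^T|\kappa(t-r)-\kappa(\tau-r)|\,dr=2\int_0^{t-\tau}\kappa(r)\,dr-\int_\tau^t\kappa(r)\,dr\le\frac4\alpha(t-\tau)^\alpha,$$
which implies (2). ∎

The kernel $K(t)=t^{\alpha-1}/\Gamma(\alpha)$ is admissible, since $\Gamma(\alpha)\ge1$. The Riemann–Liouville integral and the Caputo derivative are
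$$I^\alpha\varphi=K*\varphi,\qquad {}^CD^\alpha x=\frac d{dt}\,I^{1-\alpha}\big(x-x(0)\big).$$
By Fubini's theorem and the beta integral, $(I^{1-\alpha}I^\alpha\varphi)(t)=\int_0^t\varphi(\tau)\,d\tau$. Hence, for $x_0\in\mathbb R^n$ and $\varphi\in L^\infty$,
$${}^CD^\alpha(x_0+K*\varphi)=\varphi\quad\text{a.e. on }[0,T].\tag{3}$$

### 2.3 Fractional Order Differences

For $h>0$ and $\beta\in\mathbb R$, the G.-L. difference is
$$(\Delta_h^\beta y)(t)=\sum_{j\ge0}(-1)^j\binom\beta j\,y(t-jh).$$
The sum is finite, because the terms with $jh>t$ vanish. Its coefficients are the Taylor coefficients of $(1-q)^\beta$. Multiplying power series, and using that shifts commute with convolution, we get
$$\Delta_h^\beta\Delta_h^\gamma=\Delta_h^{\beta+\gamma},\qquad \Delta_h^\beta(\kappa*w)=(\Delta_h^\beta\kappa)*w.\tag{4}$$
Let $\theta$ be the indicator of $[0,\infty)$, so that $\Delta_h^1\theta$ is the indicator of $[0,h)$. Define
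$$K_h=h^{\alpha-1}\Delta_h^{1-\alpha}\theta .$$
Every $y\in\operatorname{Lip}^0$ equals $\theta*\dot y$, and $h^{-\alpha}\Delta_h^\alpha K_h=h^{-1}\Delta_h^1\theta$. Thus, (4) gives two identities on $[0,T]$:
$$h^{\alpha-1}\Delta_h^{1-\alpha}y=K_h*\dot y,\qquad y\in\operatorname{Lip}^0,\tag{5}$$
$$h^{-\alpha}\big(\Delta_h^\alpha(K_h*w)\big)(t)=\frac1h\int_{t-h}^tw(\tau)\,d\tau,\qquad w\in L^\infty.\tag{6}$$

**Lemma 1.** *For every $h>0$, the kernel $K_h$ is admissible, and*
$$\int_0^\infty|K_h(t)-K(t)|\,dt\le\frac{2h^\alpha}\alpha .$$

*Proof.* By (4), $K_h=h^{\alpha-1}\Delta_h^{-\alpha}(\Delta_h^1\theta)$. Hence, for $t\in[mh,(m+1)h)$ and $m=0,1,\dots$,
$$K_h(t)=h^{\alpha-1}a_m,\qquad a_m=(-1)^m\binom{-\alpha}m=\frac{\Gamma(m+\alpha)}{\Gamma(\alpha)\,m!}.$$
This function is positive and non-increasing, as $a_{m+1}/a_m=(m+\alpha)/(m+1)<1$.

For $t\in(0,h)$, both $K_h(t)=h^{\alpha-1}$ and $K(t)$ lie in $[0,t^{\alpha-1}]$. For $m\ge1$, log-convexity of $\Gamma$ yields Gautschi's inequalities
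$$\Gamma(m+\alpha)\le\Gamma(m)^{1-\alpha}\Gamma(m+1)^\alpha=m^{\alpha-1}m!,$$
$$m!\le\Gamma(m+\alpha)^\alpha\,\Gamma(m+\alpha+1)^{1-\alpha}\le(m+1)^{1-\alpha}\Gamma(m+\alpha).$$
They show that, for $t\in[mh,(m+1)h)$, the value $K_h(t)$ lies between $K((m+1)h)$ and $K(mh)$, just as $K(t)$ does. In particular, $K_h(t)\le K(t/2)\le2t^{\alpha-1}$ there, so $K_h$ is admissible. Finally,
$$\int_0^\infty|K_h-K|\,dt\le\frac{h^\alpha}\alpha+h\sum_{m\ge1}\big(K(mh)-K((m+1)h)\big)=\frac{h^\alpha}\alpha+hK(h)\le\frac{2h^\alpha}\alpha.\qquad∎$$

**Lemma 2.** *Let $\mu>0$, $0<h\le1/\mu$, $w\in L^\infty$ and $z=K_h*w$. If $t_*$ maximizes $e^{-\mu t}\|z(t)\|$ over $[0,T]$, then*
$$\Big(\frac\mu2\Big)^\alpha\|z(t_*)\|^2\le\frac1h\int_{t_*-h}^{t_*}\langle z(t_*),w(\tau)\rangle\,d\tau .$$

*Proof.* Put $q=e^{-\mu h}$. For every $j\ge1$, we have $\|z(t_*-jh)\|\le q^j\|z(t_*)\|$ and $(-1)^j\binom\alpha j<0$. Therefore,
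$$\big\langle z(t_*),(\Delta_h^\alpha z)(t_*)\big\rangle\ge\|z(t_*)\|^2\sum_{j\ge0}(-1)^j\binom\alpha jq^j=(1-q)^\alpha\|z(t_*)\|^2 .$$
Since $\mu h\le1$, we have $1-q\ge\mu h/2$. It remains to divide by $h^\alpha$ and apply (6). ∎

## 3 Differential Equation of Fractional Order and its Approximation

Suppose that $f:[0,T]\times\mathbb R^n\to\mathbb R^n$ has the following properties.

- (f.1) It is measurable in $t$ for each $x$.
- (f.2) On each ball $B(r)$, it is Lipschitz continuous in $x$ with a constant $\lambda(r)>0$ independent of $t$.
- (f.3) For some $c>0$, the bound $\|f(t,x)\|\le c(1+\|x\|)$ holds everywhere.

For $x_0\in B(R_0)$ and $h>0$, consider the Cauchy problem
$$({}^CD^\alpha x)(t)=f(t,x(t)),\qquad x(0)=x_0,\tag{7}$$
and its approximation from [3],
$$\dot y(t)=f(t,\tilde x(t)),\qquad y(0)=0,\qquad\text{where}\quad\tilde x=x_0+h^{\alpha-1}\Delta_h^{1-\alpha}y.\tag{8}$$
As in [3], solutions are functions $x\in x_0+I^\alpha(L^\infty)$ and $y\in\operatorname{Lip}^0$ that satisfy the equations a.e. on $[0,T]$.

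Both problems reduce to the integral equation
$$\xi=x_0+\kappa*f(\cdot,\xi(\cdot)),\qquad\xi\in C.\tag{9}$$
Indeed, by (2) and (3), problem (7) is equivalent to (9) with $\kappa=K$. If $y$ solves (8), then, by (5), $\xi=\tilde x$ solves (9) with $\kappa=K_h$, and $y(t)=\int_0^tf(\tau,\xi(\tau))\,d\tau$. Conversely, if $\xi$ solves (9) with $\kappa=K_h$, the last formula defines $y\in\operatorname{Lip}^0$. By (5), this $y$ has $\tilde x=\xi$, so it solves (8).

**Proposition 2.** *For every admissible $\kappa$ and every $x_0\in B(R_0)$, equation (9) has exactly one solution. For $t,\tau\in[0,T]$, it satisfies*
$$\|\xi(t)\|\le R,\qquad\|f(t,\xi(t))\|\le M,\qquad\|\xi(t)-\xi(\tau)\|\le H|t-\tau|^\alpha,\tag{10}$$
*where $R$ depends only on $\alpha,T,R_0,c$, and $M=c(1+R)$, $H=4M/\alpha$.*

*Proof.* Let $\sigma=(4c\,\Gamma(\alpha))^{1/\alpha}$. By (1) and (f.3), any solution satisfies $\|\xi\|_\sigma\le R_0+(1+\|\xi\|_\sigma)/2$. Hence $\|\xi\|_\infty\le R:=(2R_0+1)e^{\sigma T}$. The other two bounds follow from (f.3) and (2).

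Let $\pi$ be the nearest point projection onto $B(R)$. The function $f(t,\pi x)$ also satisfies (f.3), so the bound $R$ applies to it as well. Thus, replacing $f(t,x)$ by $f(t,\pi x)$ does not change the set of solutions of (9). After this replacement, by (1) and (2), the right-hand side of (9) is a contraction of $(C,\|\cdot\|_\nu)$ with the ratio $1/2$, where $\nu=(4\lambda(R)\Gamma(\alpha))^{1/\alpha}$. ∎

In particular, (7) and (8) are uniquely solvable, and both $x$ and $\tilde x$ satisfy (10). The next theorem is not needed for the main one, but it now follows at once.

**Theorem 1.** *Under (f.1)–(f.3), there is $A_0>0$ such that $\|x-\tilde x\|_\infty\le A_0h^\alpha$ for all $x_0\in B(R_0)$ and $h>0$.*

*Proof.* Put $\varphi(t)=f(t,x(t))$ and $\tilde\varphi(t)=f(t,\tilde x(t))$. By (9),
$$x-\tilde x=(K-K_h)*\varphi+K_h*(\varphi-\tilde\varphi).$$
With $\nu$ as above, Lemma 1, (1) and (10) give $\|x-\tilde x\|_\nu\le Hh^\alpha/2+\|x-\tilde x\|_\nu/2$. So one can take $A_0=He^{\nu T}$. ∎

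## 4 Example

Take $n=1$, $f\equiv1$ and $x_0=0$. Then $x(t)=t^\alpha/\Gamma(1+\alpha)$ and $y(t)=t$. For $h\le T$,
$$x(h)-\tilde x(h)=\Big(\frac1{\Gamma(1+\alpha)}-1\Big)h^\alpha .$$
Since $\Gamma(1+\alpha)<1$, the exponent in Theorem 1 cannot be increased. The same global order is known for the G.-L. scheme on a uniform mesh [18].

## 5 Conflict-Controlled System and its Approximation

Let $P\subset\mathbb R^{n_u}$ and $Q\subset\mathbb R^{n_v}$ be non-empty compact sets. We impose on $g:[0,T]\times\mathbb R^n\times P\times Q\to\mathbb R^n$ the assumptions of [3].

- (g.1) It is continuous.
- (g.2) On each ball $B(r)$, it is Lipschitz continuous in $x$ with a constant $\lambda(r)>0$ independent of $t,u,v$.
- (g.3) For some $c>0$, the bound $\|g(t,x,u,v)\|\le c(1+\|x\|)$ holds everywhere.
- (g.4) For all $t\in[0,T]$ and $x,s\in\mathbb R^n$,
$$\min_{u\in P}\max_{v\in Q}\langle s,g(t,x,u,v)\rangle=\max_{v\in Q}\min_{u\in P}\langle s,g(t,x,u,v)\rangle=:\mathcal H(t,x,s).$$

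Denote by $\mathcal U$ and $\mathcal V$ the sets of measurable functions from $[0,T)$ to $P$ and to $Q$. For $x_0\in B(R_0)$, $h>0$, $u,\tilde u\in\mathcal U$ and $v,\tilde v\in\mathcal V$, the original and the approximating systems are
$$({}^CD^\alpha x)(t)=g(t,x(t),u(t),v(t)),\qquad x(0)=x_0,\tag{11}$$
$$\dot y(t)=g(t,\tilde x(t),\tilde u(t),\tilde v(t)),\qquad y(0)=0,\qquad\tilde x=x_0+h^{\alpha-1}\Delta_h^{1-\alpha}y.\tag{12}$$
Their motions are the solutions in the sense of Sect. 3.

Once the realizations are fixed (with arbitrary values in $P$ and $Q$ at $t=T$), each right-hand side satisfies (f.1)–(f.3) with the constants from (g.2) and (g.3). By Proposition 2, the motions exist and are unique. Moreover, $x$ and $\tilde x$ satisfy (10) with $R,M,H$ independent of $x_0$, $h$ and the realizations. Uniqueness on a shorter interval $[0,t]$ shows that the motions up to time $t$ depend only on the realizations on $[0,t)$. This makes step-by-step feedback rules well defined.

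From now on, $\lambda=\lambda(R)$, and
$$\omega(\delta)=\max\|g(t,x,u,v)-g(\tau,x,u,v)\|,$$
where the maximum is over $t,\tau\in[0,T]$ with $|t-\tau|\le\delta$ and over $x\in B(R)$, $u\in P$, $v\in Q$. The function $\omega$ is non-decreasing, and $\omega(\delta)\to0$ as $\delta\to0$ by uniform continuity.

## 6 Mutual Aiming Procedure

Take a partition $0=\tau_1<\dots<\tau_{k+1}=T$ with the diameter $\delta=\max_j(\tau_{j+1}-\tau_j)$. The procedure of [3] computes $s_j=x(\tau_j)-\tilde x(\tau_j)$ and, for $t\in[\tau_j,\tau_{j+1})$, sets
$$\begin{aligned}u(t)=u_j&\in\operatorname*{argmin}_{u\in P}\ \max_{v\in Q}\ \langle s_j,g(\tau_j,x(\tau_j),u,v)\rangle,\\ \tilde v(t)=\tilde v_j&\in\operatorname*{argmax}_{\tilde v\in Q}\ \min_{\tilde u\in P}\ \langle s_j,g(\tau_j,\tilde x(\tau_j),\tilde u,\tilde v)\rangle.\end{aligned}\tag{13}$$

**Theorem 2.** *Under (g.1)–(g.4), there is $A>0$ with the following property. Let $x_0\in B(R_0)$, $h>0$, a partition of diameter $\delta$, and realizations $v\in\mathcal V$, $\tilde u\in\mathcal U$ be arbitrary. If $u$ and $\tilde v$ are formed by (13), then the motions of (11) and (12) satisfy*
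$$\big\|x(t)-x_0-h^{\alpha-1}(\Delta_h^{1-\alpha}y)(t)\big\|\le A\sqrt{h^\alpha+\delta^\alpha+\omega(\delta)},\qquad t\in[0,T].\tag{14}$$
*In particular, for every $\varepsilon>0$, there are $h_*>0$ and $\delta_*>0$, independent of $x_0$, $v$ and $\tilde u$, such that the left-hand side of (14) does not exceed $\varepsilon$ whenever $h\le h_*$ and $\delta\le\delta_*$.*

The last assertion is [3, Theorem 3].

*Proof.* Put
$$s=x-\tilde x,\qquad\rho=h^\alpha+\delta^\alpha+\omega(\delta),\qquad\mu=2(\lambda+1)^{1/\alpha}.$$
If $h>1/\mu$, then $\|s(t)\|\le2R\le2R\mu^{\alpha/2}\sqrt\rho$. So we assume that $h\le1/\mu$, and in particular $h<1$.

*Step 1: passing to the step kernel.* Define
$$\varphi(t)=g(t,x(t),u(t),v(t)),\qquad w(t)=\varphi(t)-g(t,\tilde x(t),\tilde u(t),\tilde v(t)),\qquad z=K_h*w .$$
By (9), $x=x_0+K*\varphi$ and $\tilde x=x_0+K_h*(\varphi-w)$. Hence $s-z=(K-K_h)*\varphi$, and Lemma 1 gives
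$$\|s(t)-z(t)\|\le Hh^\alpha,\qquad t\in[0,T].\tag{15}$$
The function $z$ is continuous by (2). Let $t_*$ maximize $e^{-\mu t}\|z(t)\|$ over $[0,T]$, and let $z_*=z(t_*)$. By Lemma 2 and the choice of $\mu$,
$$(\lambda+1)\|z_*\|^2\le\frac1h\int_{t_*-h}^{t_*}\langle z_*,w(\tau)\rangle\,d\tau.\tag{16}$$

*Step 2: estimating the integrand.* We claim that
$$\langle z_*,w(\tau)\rangle\le\lambda\|z_*\|^2+A_1\rho,\qquad\tau\in[t_*-h,t_*),\tag{17}$$
where $A_1=3\lambda H(4R+H)+4R(1+\lambda H)+6HM$.

For $\tau<0$, this is clear, since $w(\tau)=0$. Otherwise, take $j$ with $\tau\in[\tau_j,\tau_{j+1})$, and freeze the time and the states at $\tau_j$:
$$\bar w=g(\tau_j,x(\tau_j),u_j,v(\tau))-g(\tau_j,\tilde x(\tau_j),\tilde u(\tau),\tilde v_j).$$
Rule (13) and conditions (g.4), (g.2) give the usual extremal shift estimate
$$\langle s_j,\bar w\rangle\le\mathcal H(\tau_j,x(\tau_j),s_j)-\mathcal H(\tau_j,\tilde x(\tau_j),s_j)\le\lambda\|s_j\|^2 .$$
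We have $0\le\tau-\tau_j\le\delta$ and $0\le t_*-\tau_j\le h+\delta$. So (10) and (15) imply
$$\|w(\tau)-\bar w\|\le2\big(\omega(\delta)+\lambda H\delta^\alpha\big)\le2(1+\lambda H)\rho,$$
$$\|z_*-s_j\|\le\|z_*-s(t_*)\|+\|s(t_*)-s(\tau_j)\|\le Hh^\alpha+2H(h+\delta)^\alpha\le3H\rho .$$
Also, $\|s_j\|\le2R$, $\|z_*\|\le2R+H$ and $\|w(\tau)\|\le2M$. Consequently, $\|s_j\|^2\le\|z_*\|^2+3H(4R+H)\rho$, and
$$\begin{aligned}\langle z_*,w(\tau)\rangle&=\langle s_j,\bar w\rangle+\langle s_j,w(\tau)-\bar w\rangle+\langle z_*-s_j,w(\tau)\rangle\\&\le\lambda\|s_j\|^2+4R(1+\lambda H)\rho+6HM\rho\ \le\ \lambda\|z_*\|^2+A_1\rho .\end{aligned}$$
This proves (17).

*Step 3: conclusion.* Inequalities (16) and (17) give $\|z_*\|^2\le A_1\rho$. By the choice of $t_*$, we have $\|z(t)\|\le e^{\mu T}\|z_*\|$ on $[0,T]$. Using (15) and $h^\alpha\le h^{\alpha/2}\le\sqrt\rho$, we obtain
$$\|s(t)\|\le\big(H+e^{\mu T}\sqrt{A_1}\big)\sqrt\rho,\qquad t\in[0,T].$$
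Thus, (14) holds with $A=\max\{2R\mu^{\alpha/2},\,H+e^{\mu T}\sqrt{A_1}\}$. For the last assertion, choose $h_*$ and $\delta_*$ so that $A^2(h_*^\alpha+\delta_*^\alpha+\omega(\delta_*))\le\varepsilon^2$. ∎

## 7 Conclusion

Apart from standard a priori bounds and the classical extremal shift estimate, the approximation theorem of [3] needs only two facts about the step kernel $K_h$. It is close to $K$ in $L^1$, and it satisfies the difference identity (6), in which all past values enter with negative coefficients. Under (g.1)–(g.4), these facts give the bound (14), with no relation imposed between $h$ and $\delta$. If, in addition, $g$ is $\alpha$-Hölder in $t$ uniformly on $B(R)\times P\times Q$, the error is $O(h^{\alpha/2}+\delta^{\alpha/2})$. We do not claim that this last order is optimal.

## References

Statement numbers in [3, 8, 14, 16] refer to the arXiv versions.

[1] S. G. Samko, A. A. Kilbas, O. I. Marichev, *Fractional Integrals and Derivatives. Theory and Applications*, Gordon & Breach, 1993.

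[2] K. Diethelm, *The Analysis of Fractional Differential Equations*, Springer, Berlin, 2010.

[3] M. I. Gomoyunov, Approximation of fractional order conflict-controlled systems, *Progr. Fract. Differ. Appl.* **5** (2), 143–155 (2019); arXiv:1805.10838.

[4] N. N. Krasovskii, A. I. Subbotin, *Game-Theoretical Control Problems*, Springer, New York, 1988.

[5] N. N. Krasovskii, A. N. Kotelnikova, Stochastic guide for a time-delay object in a positional differential game, *Proc. Steklov Inst. Math.* **277**, suppl. 1, 145–151 (2012).

[6] M. I. Gomoyunov, Solution to a zero-sum differential game with fractional dynamics via approximations, *Dyn. Games Appl.* **10**, 417–443 (2020); arXiv:1902.02951.

[7] U. Westphal, An approach to fractional powers of operators via fractional differences, *Proc. London Math. Soc.* **29** (3), 557–576 (1974).

[8] M. I. Gomoyunov, Fractional derivatives of convex Lyapunov functions and control problems in fractional order systems, *Fract. Calc. Appl. Anal.* **21** (5), 1238–1261 (2018); arXiv:1710.07003.

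[9] A. A. Alikhanov, A priori estimates for solutions of boundary value problems for fractional-order equations, *Differ. Equ.* **46** (5), 660–666 (2010).

[10] H. T. Tuan, H. Trinh, Stability of fractional-order nonlinear systems by Lyapunov direct method, arXiv:1712.02921 (2017).

[11] A. Bielecki, Une remarque sur la méthode de Banach–Cacciopoli–Tikhonov dans la théorie des équations différentielles ordinaires, *Bull. Acad. Polon. Sci. Cl. III* **4**, 261–264 (1956).

[12] Ch. Lubich, Discretized fractional calculus, *SIAM J. Math. Anal.* **17** (3), 704–719 (1986).

[13] W. Gautschi, Some elementary inequalities relating to the gamma and incomplete gamma function, *J. Math. and Phys.* **38**, 77–81 (1959).

[14] L. Li, Y. Liu, J. Zhang, A discrete fractional Grönwall inequality for dissipative systems via resolvent kernel estimate, arXiv:2610.34827 (2026).

[15] Yu. Luchko, Maximum principle for the generalized time-fractional diffusion equation, *J. Math. Anal. Appl.* **351** (1), 218–223 (2009).

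[16] D. Wang, A. Xiao, J. Zou, Long-time behavior of numerical solutions to nonlinear fractional ODEs, arXiv:1806.03641 (2018).

[17] V. Vergara, R. Zacher, Lyapunov functions and convergence to steady state for differential equations of fractional order, *Math. Z.* **259**, 287–309 (2008).

[18] H. Chen, F. Holland, M. Stynes, An analysis of the Grünwald–Letnikov scheme for initial-value problems with weakly singular solutions, *Appl. Numer. Math.* **139**, 52–61 (2019).
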